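\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ie}{\mathcal I_\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Th}{\hat\Theta}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Clustering a Gaussian Sketch yields an\\ Optimal Regularity Lemma for Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel JL (K-JL) embeds data in $\R^d$ through a Gaussian sketch $Z\bm K$ of a Gram matrix on $n$ landmarks. It distorts the RKHS geometry by the cube of the covariance operator $\Sigma$, and its use in clustering has been justified under conditions that make this distortion harmless. We ask what $k$-means on the K-JL embedding computes without such conditions. The answer is a \emph{weak regularity partition} of the original kernel, with optimal parameters. For every bounded positive semidefinite kernel and every distribution, $n,d=O(1/\epsilon)$ and a logarithmic penalty on $k$ give clusters whose block averages approximate the kernel within $\epsilon$ in cut norm. The number of clusters is $\exp(O(1/\epsilon))$, and it adapts to $\log\det(I+\Sigma/\epsilon)$. We prove matching lower bounds on the number of clusters, the dimension, and the number of kernel evaluations made by any algorithm. The distortion is what helps: exact kernel $k$-means can need $\exp(\Omega(1/\epsilon^2))$ clusters for the same accuracy. We also find the sharp rates when $k$ is fixed in advance.
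\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a positive semidefinite (PSD) kernel with RKHS $\cH$, let $\bm K$ be its Gram matrix on landmarks $X_1,\dots,X_n$ drawn from the data distribution $\rho$, and let $Z$ be a $d\times n$ standard Gaussian matrix. \citet{KS} introduced the K-JL embedding
\begin{equation}\label{eq:y}
y(x)=\frac{1}{n^{3/2}\sqrt d}\,Z\bm K\,\big(K(x,X_1),\dots,K(x,X_n)\big)^\top\in\R^d .
\end{equation}
They showed that it approximates the weighted inner product $\ip{f,\Sigma^3g}_\cH$. They proposed $k$-means on this embedding as a cheap substitute for kernel $k$-means (K-$k$-means), and argued that the weight does little damage when the clusters are well separated and the leading eigenvalues of $\Sigma$ are comparable.

In general the weight changes distances by unbounded factors. So what does $k$-means after K-JL compute for an \emph{arbitrary} kernel and distribution? We show that it solves a different problem about the unweighted kernel, that it does so optimally, and that K-$k$-means does not.

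\paragraph{Results Overview.}
Assume $K(x,x)\le1$. For a partition $\cP$, let $K_\cP$ be the kernel obtained by averaging $K$ over each pair of cells. The partition is \emph{weakly regular} with error $\epsilon$ \citep{FK} if the cut norm $\|K-K_\cP\|_\square$ is at most $\epsilon$. The table of block averages then gives $\iint_{A\times B}K\,d\rho\,d\rho$ within $\epsilon$ for all sets $A,B$ at once.

Theorem~\ref{thm:main} concerns the partition that minimizes
\[
(\text{$k$-means cost of $\cP$ on the K-JL embedding})+\epsilon^4\log|\cP| .
\]
When $n$ and $d$ are at least of order $1/\epsilon$, with high probability it satisfies
\[
\|K-K_\cP\|_\square\lesssim\epsilon,\qquad
\log|\cP|\lesssim 1+\log\det(I+\Sigma/\epsilon)+\log\log(e/\epsilon)\lesssim 1/\epsilon .
\]
No assumption is made on the spectrum or on cluster structure. For a prescribed $k$, Theorem~\ref{thm:fixed} shows that every constant-factor solution of $k$-means on the embedding has
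\[
\|K-K_\cP\|_{L^2(\rho\otimes\rho)}\lesssim n^{-1/2}+d^{-1/2}+(\log k)^{-1/2},
\]
and gives the corresponding rate in every Schatten norm of order at most four. Theorem~\ref{thm:lower} shows that these worst-case rates cannot be improved.

{\it Time complexity.} On a dataset of $N$ points the procedure reads $O(N/\epsilon)$ entries of the $N\times N$ kernel matrix, and factorizes no kernel matrix. Every algorithm that returns a bounded number of cells must read $\Omega(N/\epsilon)$ entries, even if it chooses them adaptively. Exact minimization is unnecessary: an approximate $k$-means solver followed by a splitting step suffices, in time $\mathrm{poly}(N)\exp(O(1/\epsilon))$.

{\it Performance.} For every $k$ there is a dataset on which the optimal K-$k$-means partition has cut error at least $1/4$. Tuning $k$ does not close the gap, since on another family K-$k$-means needs $\exp(\Omega(1/\epsilon^2))$ clusters to reach error $\epsilon$ (Section~\ref{sec:relations}). These results concern summaries of the kernel by many clusters, and say nothing about recovering a few planted ones. They are stated for the uncentered map \eqref{eq:y}.

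\paragraph{Further Related Work.}
For general graphs, \citet{FK} obtain error $\epsilon$ with $\exp(O(1/\epsilon^2))$ cells, which is optimal \citep{CF}. The closest idea to ours is due to \citet{LS07,LS10}. They define a \emph{similarity distance} on the vertices, note that it can be estimated by sampling, and show that Voronoi cells of average radius $\delta$ are weakly regular with error $O(\sqrt\delta)$. Our starting point is that the limiting K-JL distance is the $L^2$ version of theirs. Our rule for choosing $k$ is a form of the energy increment argument of Frieze and Kannan.

For PSD kernels, the best stated bound we know is that of \citet{BSV23}: $L^2$ error $O((\log k)^{-1/2})$, and hence cut error $\epsilon$ with $\exp(O(1/\epsilon^2))$ cells. Their partition cuts the explicit feature vectors by random hyperplanes. It builds on work on covariance loss by \citet{BSV24} and \citet{JSS}, which also shows that the $L^2$ rate is optimal. With access to the whole kernel, one can reach $\exp(O(1/\epsilon))$ cells in cut norm by applying Frieze--Kannan increments to that partition. One can also come within a logarithm in the exponent by rounding eigenfunctions, as in \citet{Sz}. The contribution here is that clustering the sketch attains the optimal size, adaptively, from the least possible number of kernel evaluations.

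The quantity $\log\det(I+\Sigma/\epsilon)$ is a population form of the information gain \citep{SKKS}. It also bounds the entropy cost of the mixture decompositions of \citet{Eldan}.

\subsection*{Paper Outline}
Section~\ref{sec:prelim} fixes notation and describes the procedure. Section~\ref{sec:intuition} explains why the weight helps. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:relations} the comparison with K-$k$-means. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\rho$ be a Borel probability measure on a separable topological space $\cX$. It may be the uniform distribution on a dataset. Let $K$ be a continuous PSD kernel, scaled so that $K(x,x)\le1$, and write $K_x=K(\cdot,x)$. The letter $C$ denotes universal constants.

Let $S:\cH\to L^2(\rho)$ be the inclusion, so that $S^*g=\int g(x)K_x\,d\rho(x)$. The covariance operator $\Sigma=S^*S$ and the integral operator $T=SS^*$ have the same nonzero eigenvalues $\lambda_j$, and $\sum_j\lambda_j\le1$. Put
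\[
\Ie=\log\det(I+\Sigma/\epsilon)=\sum_j\log(1+\lambda_j/\epsilon)\le1/\epsilon .
\]
We write $\|\cdot\|_{\cL_q}$ for the Schatten norms, $\preceq$ for the Loewner order, and $A_+$ for the positive part of $A$.

The landmarks are i.i.d.\ from $\rho$ and independent of $Z$. Let $S_{\bm X}f=(f(X_i))_{i\le n}$ and $\Sigma_n=\frac1n\sum_iK_{X_i}\otimes K_{X_i}$. The sketch is the operator $\Th=n^{-3/2}d^{-1/2}Z\bm KS_{\bm X}$, and $y(x)=\Th K_x$. Since $\bm K=S_{\bm X}S_{\bm X}^*$ and $n\Sigma_n=S_{\bm X}^*S_{\bm X}$, we have, as in \citet{KS},
\begin{equation}\label{eq:rows}
\Th^*\Th=\frac1d\sum_{i=1}^dv_i\otimes v_i,\qquad v_i\overset{\text{i.i.d.}}{\sim}\mathcal N_\cH(0,\Sigma_n^3)\quad\text{given the landmarks.}
\end{equation}

Partitions are finite and measurable. For a partition $\cP$, let $P$ denote averaging over its cells, and let $P^\perp=I-P$. The kernel $K_\cP$ has integral operator $PTP$, and K-$k$-means minimizes $\tr(T-PTP)$ over $|\cP|\le k$. We use the cut norm in the form
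\[
\|K-K_\cP\|_\square=\sup_{|g|,|h|\le1}\ip{h,(T-PTP)g}_{L^2}\le\|T-PTP\|_{\op},
\]
which is within a factor $4$ of the version with indicator functions. From $T-PTP=TP^\perp+P^\perp TP$ we get
\begin{equation}\label{eq:oneside}
\|K-K_\cP\|_\square\le2\sup_{|g|\le1}\|TP^\perp g\|_{L^1},\qquad
\|T-PTP\|_{\cL_q}\le2\|TP^\perp\|_{\cL_q}.
\end{equation}

\paragraph{The procedure.}
Define the $k$-means cost, the penalized cost and the residual width of $\cP$ by
\[
W(\cP)=\int\|y-Py\|^2d\rho,\qquad
J(\cP)=\frac{W(\cP)}{\epsilon^4}+\log|\cP|,\qquad
\omega(\cP)=\sup_{\|u\|=1}\int|\ip{u,y-Py}|\,d\rho .
\]
All three are computed from the embedded data. Let $W_k=\min_{|\cP|\le k}W(\cP)$. Since $\Th S^*P^\perp g=\int g\,(y-Py)\,d\rho$,
\begin{equation}\label{eq:Womega}
W(\cP)=\|\Th S^*P^\perp\|_{\cL_2}^2,\qquad \omega(\cP)=\sup_{|g|\le1}\|\Th S^*P^\perp g\| .
\end{equation}
For $\alpha\ge1$, call $\cP$ \textbf{$\alpha$-admissible} if $J(\cP)\le\alpha\inf J$ and $\omega(\cP)\le2\epsilon^2$.

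Every minimizer of $J$ is $1$-admissible. To see this, fix a unit vector $u$ and split each cell according to the sign of $\ip{u,y-Py}$. The new partition $\cP'$ has at most twice as many cells, and
\begin{equation}\label{eq:split}
W(\cP)-W(\cP')=\int\|P'(y-Py)\|^2d\rho\ge\Big(\int|\ip{u,y-Py}|\,d\rho\Big)^2 .
\end{equation}
Thus a minimizer has $\omega(\cP)^2\le\epsilon^4\log2$.

On a dataset, an $\alpha$-admissible partition can be found with any $\alpha$-approximate $k$-means solver. First run the solver for $k=1,2,\dots$ until $\log k$ exceeds the least value of $J$ found so far. That value is at most $\alpha\inf J$. Then take a $\frac12$-net of the unit sphere with at most $5^d$ points, and split as above while some $u$ in the net has $\int|\ip{u,y-Py}|\,d\rho>\epsilon^2$. By \eqref{eq:split} each split lowers $J$ by at least $1-\log2$. At termination $\omega(\cP)\le2\epsilon^2$.

\section{Intuition on Sketching and Regularity}\label{sec:intuition}

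This section is only motivation. As $n,d\to\infty$, the squared distance between $y(x)$ and $y(x')$ tends to
\[
\ip{K_x-K_{x'},\Sigma^3(K_x-K_{x'})}_\cH=\int\Big(\int K(z,t)\big(K(t,x)-K(t,x')\big)\,d\rho(t)\Big)^2d\rho(z).
\]
With an absolute value in place of the outer square, the right side is the similarity distance of \citet{LS07}. In this limit the $k$-means cost is $\tr(P^\perp T^4)$, while that of K-$k$-means is $\tr(P^\perp T)$.

Suppose that $\cP$ is not regular. Then $\|Th\|_{L^2}\gtrsim\epsilon$ for some $h=P^\perp g$, where $g$ takes values $\pm1$. Splitting the cells by $g$ costs one bit and lowers the K-JL cost by at least $\ip{h,T^4h}\gtrsim\epsilon^4$. So clustering need only continue while a bit buys $\epsilon^4$. Only eigenvalues above $\epsilon$ offer that much, and there are at most $1/\epsilon$ of them. For K-$k$-means the same split is only guaranteed to gain $\ip{h,Th}\gtrsim\epsilon^2$. It competes with all eigenvalues above $\epsilon^2$, which can absorb $1/\epsilon^2$ bits.

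The difficulty is to keep this argument when $n$ and $d$ are small. The relevant functions can have $\|f\|_\cH^2\asymp\epsilon$ and $\ip{f,\Sigma^3f}\asymp\epsilon^4$. The additive error $n^{-1/2}+d^{-1/2}$ of \citet{KS} would then call for $n,d\gtrsim\epsilon^{-6}$. We therefore never compare $\Sigma_n^3$ with $\Sigma^3$. For regularity, we pass from the sketch to the \emph{first} power of $\Sigma_n$, and only then to $\rho$. For the number of cells we use determinants, for which taking a cube costs a factor $3$ in the logarithm.

\section{Main Results}\label{sec:main}

Both upper bounds rest on two properties of the sketch, proved in Appendix~\ref{app:sketch}. They hold for any number of landmarks.

\begin{pro}\label{pro:sketch}
There is a universal constant $C_0$ with the following property. Let $\epsilon\in(0,1]$, $\tau\ge1$ and $d\ge C_0(\Ie+\tau)$. With probability at least $1-3e^{-\tau}$:
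\begin{enumerate}
\item[(i)] $\Sigma_n\preceq2\eta^{-2}\,\Th^*\Th+2\eta I$ for all $\eta\ge\epsilon$;
\item[(ii)] some partition has $W(\cP)\le60(\Ie+\tau)\epsilon^4$ and $\log|\cP|\le16(\Ie+\tau)+\log\log(e/\epsilon)$.
\end{enumerate}
\end{pro}

\begin{thm}[Regularity of K-JL clusters]\label{thm:main}
Let $\epsilon\in(0,1]$ and $\tau\ge1$. Suppose
\[
n\ge\tau/\epsilon,\qquad d\ge C_0(\Ie+\tau).
\]
With probability at least $1-4e^{-\tau}$, every $\alpha$-admissible partition satisfies
\[
\|K-K_\cP\|_\square\le90\,\epsilon,\qquad
\log|\cP|\le\alpha\big(76(\Ie+\tau)+\log\log(e/\epsilon)\big).
\]
The first bound holds for every partition with $\omega(\cP)\le2\epsilon^2$.
\end{thm}

\noindent{\bf Remark.} (Dependence on the spectrum) One can always take $d\asymp1/\epsilon$, so the procedure need not know $\Sigma$. For fixed $\alpha$ and $\tau$, the number of bits $\log|\cP|$ is always $O(1/\epsilon)$. It is $O(\epsilon^{-1/a})$ if $\lambda_j\asymp j^{-a}$ with $a>1$, and $O(\log^2(1/\epsilon))$ under geometric decay. Theorem~\ref{thm:lower}(a) matches all three rates.

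\begin{proof}
The bound on the size follows from $\log|\cP|\le J(\cP)\le\alpha\inf J$ and Proposition~\ref{pro:sketch}(ii).

By Theorem~\ref{thm:rad} and $n\ge\tau/\epsilon$, with probability at least $1-e^{-\tau}$ every $f\in\cH$ satisfies $\|f\|_{L^1(\rho)}\le\|\Sigma_n^{1/2}f\|_\cH+3\sqrt\epsilon\,\|f\|_\cH$. Proposition~\ref{pro:sketch}(i) with $\eta=\epsilon$ then gives
\begin{equation}\label{eq:key}
\|f\|_{L^1(\rho)}\le\frac{\sqrt2}{\epsilon}\|\Th f\|+(3+\sqrt2)\sqrt\epsilon\,\|f\|_\cH\qquad\text{for all }f\in\cH .
\end{equation}
Because \eqref{eq:key} is uniform in $f$, the partition may depend on the sketch.

Let $\omega(\cP)\le2\epsilon^2$ and $|g|\le1$. Put $f=S^*P^\perp g$ and $a=\|f\|_{L^1}=\|TP^\perp g\|_{L^1}$. By \eqref{eq:Womega}, $\|\Th f\|\le2\epsilon^2$. Since $|P^\perp g|\le2$, the RKHS norm of $f$ is controlled by $a$ itself:
\[
\|f\|_\cH^2=\ip{P^\perp g,Sf}_{L^2}\le2a .
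\]
Now \eqref{eq:key} yields
\[
a\le2\sqrt2\,\epsilon+(3+\sqrt2)\sqrt{2\epsilon a}\le2\sqrt2\,\epsilon+(3+\sqrt2)^2\epsilon+\frac a2 .
\]
Hence $a\le45\epsilon$, and \eqref{eq:oneside} completes the proof.
\end{proof}

\noindent{\bf Remark.} (General graphs) The limiting embedding $y(x)=TK(\cdot,x)\in L^2(\rho)$ makes sense for any symmetric measurable $K$ with $|K|\le1$, PSD or not. Its second moment is $T^4$, and $\log\det(I+T^4/\epsilon^4)\le2\tr(T^2)/\epsilon^2\le2/\epsilon^2$. Lemma~\ref{lem:quant} therefore gives $\inf J=O(1/\epsilon^2)$. For an admissible partition and $|g|\le1$ we have $\|TP^\perp g\|_{L^2}^2\le\|T^2P^\perp g\|_{L^2}\le\omega(\cP)\le2\epsilon^2$, so the cut error is at most $3\epsilon$. Thus the same rule also recovers the optimal Frieze--Kannan bound.

\medskip
The next result treats $k$-means with no penalty and no splitting, which is how K-JL was originally used.

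\begin{thm}[A prescribed number of clusters]\label{thm:fixed}
Let $k\ge2$, $\alpha,\tau\ge1$ and $m=\min\{n,d,\log k\}$. With probability at least $1-4e^{-\tau}$, every partition with $W(\cP)\le\alpha W_k$ satisfies
\[
\|T-PTP\|_{\cL_q}\le C\alpha^{1/4}(\tau/m)^{1-1/q}\qquad\text{for all }1\le q\le4 .
\]
In particular, $\|K-K_\cP\|_{L^2(\rho\otimes\rho)}\le C\alpha^{1/4}(\tau/m)^{1/2}$ and $\|K-K_\cP\|_\square\le C\alpha^{1/4}(\tau/m)^{3/4}$.
\end{thm}

\begin{proof}
We have $\|T-PTP\|_{\cL_1}\le2$, so by H\"older's inequality it suffices to treat $q=4$. Put $\epsilon=C_1/m$ with $C_1=\max\{2C_0,33\}$. If $\tau>1/\epsilon$ the claim is trivial. Otherwise $\epsilon\le1$ and $\Ie+\tau\le2/\epsilon$, so Proposition~\ref{pro:sketch} applies. The partition in its part (ii) has at most $e^{33/\epsilon}\le k$ cells. Hence $W_k\le120\epsilon^3$.

Let $\Delta=(\Sigma-3\Sigma_n)_+$, with eigenvalues $\delta_1\ge\delta_2\ge\cdots$. By Lemma~\ref{lem:onesided}, with probability at least $1-e^{-\tau}$ we have $\sum_j\delta_j^4\le C(\tau/n)^3$. By Proposition~\ref{pro:sketch}(i),
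\begin{equation}\label{eq:loewner}
\Sigma\preceq3\Sigma_n+\Delta\preceq6\eta^{-2}\,\Th^*\Th+6\eta I+\Delta\qquad(\eta\ge\epsilon).
\end{equation}
Let $\gamma_1\ge\gamma_2\ge\cdots$ be the squared singular values of $\Th S^*P^\perp$. They sum to $W(\cP)$ by \eqref{eq:Womega}. Let $s_1\ge s_2\ge\cdots$ be the singular values of $TP^\perp$. They sum to at most $1$.

Fix $j$. For a unit vector $h\in L^2(\rho)$, put $f=S^*P^\perp h$ and $a=\|TP^\perp h\|_{L^2}$. Then $a^2=\ip{f,\Sigma f}_\cH$ and $\|f\|_\cH^2=\ip{P^\perp h,Sf}_{L^2}\le a$. After imposing at most $2(j-1)$ linear constraints on $h$, we also have
\[
\|\Th f\|^2\le\gamma_j,\qquad\ip{f,\Delta f}_\cH\le\delta_j\|f\|_\cH^2 .
\]
Apply \eqref{eq:loewner} with $\eta=\max\{\epsilon,\gamma_j^{1/4},\delta_j\}$. This gives $a^2\le6\eta^2+7\eta a$, so $a\le8\eta$. By the min--max principle, $s_{2j}\le s_{2j-1}\le8\eta$. Therefore
\[
s_i^4\le8^4(\gamma_j+\delta_j^4)+(8\epsilon)^3s_i\qquad\text{for }i\in\{2j-1,2j\}.
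\]
Summing, $\|TP^\perp\|_{\cL_4}^4\le C\big(W(\cP)+(\tau/n)^3+\epsilon^3\big)\le C\alpha(\tau/m)^3$. The result follows from \eqref{eq:oneside}.
\end{proof}

The lower bounds, proved in Appendix~\ref{app:lower}, are not specific to K-JL. Say that $\cP$ is \emph{determined by $m$ features} if the cell of $x$ is a function of $f_1(x),\dots,f_m(x)$ for some $f_1,\dots,f_m\in\cH$. This covers any rule based on $m$ landmarks, however chosen, and any rule based on a linear map from $\cH$ to $\R^m$.

\begin{thm}[Optimality]\label{thm:lower}
All kernels below are PSD with $K(x,x)\le1$.
\begin{enumerate}
\item[(a)] \emph{Cells.} Let $\lambda_j\ge0$ with $\sum_j\lambda_j\le1/3$. There is a pair $(K,\rho)$ with these eigenvalues for which $\|K-K_\cP\|_\square\le\epsilon$ implies
\[
\log|\cP|\ge\sum_j\log_+\frac{\lambda_j}{e\epsilon}.
\]
For a suitable spectrum the right side is $\lfloor1/(3e^2\epsilon)\rfloor$.
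\item[(b)] \emph{Landmarks and dimension.} For each integer $m\ge1$ there is a pair $(K,\rho)$ with the following properties. If $\cP$ is determined by $m$ features, then $\|K-K_\cP\|_\square\ge1/(2\pi m)$. If $\cP$ is determined by $m$ features, or if $\log|\cP|\le m$, then $\|T-PTP\|_{\cL_q}\ge\frac12(8m)^{1/q-1}$ for all $q\ge1$.
\item[(c)] \emph{Kernel evaluations.} Let $D\ge8$ be a multiple of $4$, and let $N$ be large enough in terms of $D$ and $k$. Suppose a randomized adaptive algorithm reads at most $ND/100$ entries of an $N\times N$ kernel matrix and outputs a partition of the $N$ points into at most $k$ cells. Then on some input, $\|K-K_\cP\|_\square\ge1/(16D)$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

\section{Relations to K-$k$-means}\label{sec:relations}

We now show that neither upper bound holds for $k$-means in the undistorted RKHS geometry. We also show that the choice of $k$ in Theorem~\ref{thm:main} matters. All examples are uniform distributions on finite sets, and each has a coordinate $s\in\{\pm1\}$ that the clustering fails to resolve.

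\subsection{Fixing the Number of Clusters}

Suppose that $2k$ points form $k$ pairs of \emph{twins} at a common distance $b>0$, and that all other distances exceed $b$. Then the pairing is the only optimal $k$-means partition. Indeed, a cell of $t$ points costs $\frac1{2kt}$ times the sum of squared distances over its pairs. This is at least $(t-1)b^2/(4k)$, with equality only for singletons and twins. The total is thus at least $b^2/4$, with equality only for the pairing.

\begin{example}[K-$k$-means has no rate]
For every $k$ there is a dataset on which the optimal K-$k$-means partition has $\|K-K_\cP\|_\square\ge1/4$.
\end{example}

Take the feature vectors $(\frac12s,\frac{\sqrt3}2e_i)\in\R^{1+k}$, where $s=\pm1$ and $i\le k$. Points with the same $i$ are at squared distance $1$, and all others are at squared distance at least $3/2$. The optimum therefore pairs them, so $Ps=0$ and $\ip{s,(T-PTP)s}=1/4$. \qed

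\begin{example}[The exponent $3/4$ in Theorem~\ref{thm:fixed} is sharp]
For every large $k$ there is a dataset on which, with probability tending to one as $n,d\to\infty$, the optimal $k$-means partition of the K-JL embedding has $\|K-K_\cP\|_\square\ge C^{-1}(\log k)^{-3/4}$.
\end{example}

Let $D=\lceil32\log k\rceil$ and draw $u_1,\dots,u_k$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put $M=\frac1k\sum_iu_iu_i^\top$. For $i\ne j$, Hoeffding's inequality gives $\Pr(\ip{u_i,u_j}>\frac12)\le k^{-4}$. Also $\E\|M-I/D\|_{\cL_2}^2\le1/k$. For large $k$ we can thus fix vectors with $\|u_i-u_j\|\ge1$ for $i\ne j$ and $M\succeq I/(2D)$.

Take the feature vectors $(\sqrt\lambda\,s,u_i/\sqrt2)$ with $\lambda=\frac12(4D)^{-3/4}$. Then $\Sigma=\lambda\oplus M/2$. In the $\Sigma^3$ geometry, points with the same $i$ are at squared distance $4\lambda^4=\frac14(4D)^{-3}$. All others are at squared distance at least $\frac12(4D)^{-3}$. Since $\Th^*\Th\to\Sigma^3$ in probability, this strict gap persists in the embedding. By linearity, all twins remain at a common distance. So $Ps=0$ and $\ip{s,(T-PTP)s}=\lambda$. \qed

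\subsection{Tuning the Number of Clusters}

\begin{example}[K-$k$-means needs $1/\epsilon^2$ bits]
For every integer $m\ge1$ there is a dataset on which, for \emph{every} $k\le2^m$, every optimal K-$k$-means partition has $\|K-K_\cP\|_\square\ge1/(54\sqrt m)$.
\end{example}

By Theorem~\ref{thm:main}, K-JL beats this error with $\exp(O(\sqrt m))$ clusters.

Let $\cX=\{\pm1\}\times\{0,1\}^m$, let $\theta^2=1/(20m)$, and set
\[
3K\big((s,w),(s',w')\big)=(1+\theta s)(1+\theta s')+\frac1m\sum_{l=1}^m\mathbf 1\{w_1\cdots w_l=w'_1\cdots w'_l\}.
\]
Let $\mathcal B_l$ be the partition by the first $l$ bits of $w$. K-$k$-means maximizes
\[
3\tr(PTP)=1+\theta^2\|Ps\|_{L^2}^2+\frac1m\sum_{l=1}^mg_l,\qquad
g_l=\sum_{A\in\cP}\sum_{B\in\mathcal B_l}\frac{\rho(A\cap B)^2}{\rho(A)} .
\]
We claim that an optimal partition has $\|Ps\|_{L^2}^2\le1/2$. This is clear for $k=1$, so let $r=\lceil\log_2k\rceil\ge1$.

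A cell $A$ contributes at most $\min\{\rho(A),2^{-l}\}$ to $g_l$, so $g_l\le\min\{1,k2^{-l}\}$. A partition into $k$ cells taken from $\mathcal B_{r-1}\cup\mathcal B_r$ attains this bound for all $l$ at once. An optimal partition must therefore come within $m\theta^2=1/20$ of the bound at every level. With $g_0=1$, this gives
\[
g_{r-1}\ge1-\tfrac1{20},\qquad g_r\ge k2^{-r}-\tfrac1{20}.
\]
Call $A$ large if $\rho(A)>4\cdot2^{-r}$. A large cell contributes less than $\rho(A)/2$ to $g_{r-1}$, so large cells have total mass at most $1/10$. Next put
\[
\eta_A=\frac1{\rho(A)}\sum_{B\in\mathcal B_r}\rho(A\cap B)\big(1-2^r\rho(A\cap B)\big)\ge0 .
\]
Then $\sum_A\eta_A=|\cP|-2^rg_r\le2^r/20$. The function $s$ has mean zero on each $B\in\mathcal B_r$. Writing $t=\rho(A\cap B)$, we get
\[
\Big|\int_{A\cap B}s\,d\rho\Big|\le\min\{t,2^{-r}-t\}\le2t(1-2^rt).
\]
Thus $|\int_As\,d\rho|\le2\rho(A)\eta_A$. Treating large cells separately,
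\[
\|Ps\|_{L^2}^2\le\|Ps\|_{L^1}\le\tfrac1{10}+8\cdot2^{-r}\sum_A\eta_A\le\tfrac12,
\]
which proves the claim.

Finally, $T1$ equals $\theta s/3$ plus a constant. The function $h=\frac12P^\perp s$ has $|h|\le1$, and
\[
\ip{h,(T-PTP)1}=\frac\theta6\|P^\perp s\|_{L^2}^2\ge\frac\theta{12}\ge\frac1{54\sqrt m}.
\]
This proves the example. \qed

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:sketch}}\label{app:sketch}

Apply Lemma~\ref{lem:det}(a) and Markov's inequality twice, first to the landmarks and then conditionally to the vectors in \eqref{eq:rows}. With probability at least $1-2e^{-\tau}$,
\[
\log\det(I+\Sigma_n/\epsilon)\le\Ie+\tau,\qquad
\log\det(I+\Th^*\Th/\epsilon^3)\le\log\det(I+\Sigma_n^3/\epsilon^3)+\tau .
\]
Since $1+t^3\le(1+t)^3$ for $t\ge0$, these imply
\begin{equation}\label{eq:dets}
\log\det(I+\Sigma_n^3/\epsilon^3)\le3(\Ie+\tau),\qquad
\log\det(I+\Th^*\Th/\epsilon^3)\le3\Ie+4\tau .
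\end{equation}

(i) Condition on landmarks that satisfy the first inequality in \eqref{eq:dets}. The Gaussian vectors $(\Sigma_n^3+\epsilon^3I)^{-1/2}v_i$ have covariance $A=\Sigma_n^3(\Sigma_n^3+\epsilon^3I)^{-1}$. Here $\|A\|_\op\le1$, and $\tr A\le3(\Ie+\tau)$ because $t/(1+t)\le\log(1+t)$. If $C_0$ is large enough, Theorem~\ref{thm:KL} shows that their empirical covariance is within $1/2$ of $A$, with probability at least $1-e^{-\tau}$. On that event
\[
\Th^*\Th\succeq\Sigma_n^3-\tfrac12(\Sigma_n^3+\epsilon^3I),\qquad\text{that is,}\qquad
\Sigma_n^3\preceq2\Th^*\Th+\epsilon^3I .
\]
The scalar inequality $t\le t^3/\eta^2+\eta$ for $t\ge0$ gives $\Sigma_n\preceq\eta^{-2}\Sigma_n^3+\eta I$. For $\eta\ge\epsilon$, these two bounds prove (i).

(ii) Put $L=4(\Ie+\tau)$ and $z=y(x)/\epsilon^2$ with $x\sim\rho$. The second moment of $z$ is $M=\Th\Sigma\Th^*/\epsilon^4$. By Lemma~\ref{lem:det}(b) and \eqref{eq:dets},
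\[
\log\det(I+M)\le\log\det(I+\Sigma/\epsilon)+\log\det(I+\Th^*\Th/\epsilon^3)\le L .
\]
The second inequality in \eqref{eq:dets} also gives $\|\Th\|_\op^2\le\epsilon^3e^L$, so $\|z\|\le R:=(e^L/\epsilon)^{1/2}$. Take the Voronoi partition of the set given by Lemma~\ref{lem:quant}. Replacing centers by cell means can only lower the cost, so $W(\cP)\le15L\epsilon^4$. Since $L\ge4$,
\[
\log|\cP|\le3L+\log\big((2+L)\log(e/\epsilon)\big)\le4L+\log\log(e/\epsilon).
\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(a) We use the Shannon lower bound from rate-distortion theory. Let $\rho$ be the product of uniform measures on $[-1,1]^{\mathbb N}$, and let $K(x,x')=3\sum_j\lambda_jx_jx'_j$. Then $Tx_j=\lambda_jx_j$. Suppose the cut error is at most $\epsilon$ and $\lambda_j>0$. Testing against $g=x_j$ gives $\E|x_j-c_j|\le\epsilon/\lambda_j$, where $c_j=\lambda_j^{-1}PTPx_j$ is constant on cells.

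A real variable with first absolute moment at most $b$ has differential entropy at most $\log(2eb)$. If $A$ denotes the cell containing $x$, the mutual information therefore satisfies
\[
I(x_j;A)\ge\log2-\log(2e\epsilon/\lambda_j).
\]
It is also nonnegative. The $x_j$ are independent, so $\log|\cP|\ge H(A)\ge\sum_jI(x_j;A)$. For the last assertion, take $\lfloor1/(3e^2\epsilon)\rfloor$ eigenvalues equal to $e^2\epsilon$.

\medskip
(b) Let $\rho$ be uniform on the unit sphere of $\R^D$ with $D=4m$, and let $K(x,x')=\ip{x,x'}$. Then $\tr T=1$ and $\tr(PTP)=\E\|Px\|^2$.

Suppose $\cP$ is determined by $m$ features. These are inner products with vectors spanning a subspace $V$ of dimension at most $m$. The reflection that fixes $V$ and negates $V^\perp$ preserves $\rho$ and every cell. So the cell means lie in $V$, and $\E\|Px\|^2\le m/D$. Moreover, for a unit vector $v\perp V$, the function $g=\operatorname{sign}\ip{v,x}$ has $Pg=0$. Hence
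\[
\|K-K_\cP\|_\square\ge\ip{g,Tg}\ge\big(\E|\ip{v,x}|\big)^2\ge\frac2{\pi D}=\frac1{2\pi m}.
\]

Suppose instead that $\log|\cP|\le m$. For unit $u$ we have $\E e^{t\ip{u,x}}\le e^{t^2/(2D)}$. By Jensen's inequality, the mean of a cell $A$ has squared norm at most $\frac2D\log\frac1{\rho(A)}$. Thus $\E\|Px\|^2\le\frac2D\log|\cP|\le\frac12$.

In both cases $T-PTP$ has trace at least $1/2$ and rank at most $2D=8m$. H\"older's inequality gives the Schatten bound.

\medskip
(c) We use a hidden-label instance, of the kind used for kernel query lower bounds by \citet{FWY}. Give the $N$ points independent uniform labels $c_i\in\{1,\dots,D\}$, and let $K(i,j)=\mathbf 1\{c_i=c_j\}$. By averaging, it suffices to treat a deterministic algorithm on this random input. We may assume that it reads no diagonal entry. Let $Q\le ND/100$ bound its number of queries.

Disclose the label of a point as soon as it takes part in a query with answer $1$, or in its $(D/4)$th query. Given the transcript and all other labels, an undisclosed label is uniform over the values not held by the points it was compared with. Each value thus has conditional probability at most $4/(3D)\le1/6$. In particular, a query with an undisclosed endpoint has answer $1$ with probability at most $4/(3D)$. The expected number of disclosed labels is therefore at most
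\[
\frac{2Q}{D/4}+2Q\cdot\frac4{3D}\le0.11N .
\]
With probability at least $0.78$, at most $N/2$ labels are disclosed.

The final transcript determines $\cP$. Fix an assignment of one label to each cell. The number of undisclosed points that carry the label of their cell is conditionally dominated by a $\mathrm{Bin}(N,1/6)$ variable. It exceeds $N/4$ with probability at most $e^{-N/72}$. There are at most $D^k$ assignments. Let $B_c$ be the set of points with label $c$. For large $N$, with probability at least $3/4$,
\[
\sum_{A\in\cP}\max_c\rho(A\cap B_c)\le\frac34\qquad\text{and}\qquad\min_c\rho(B_c)\ge\frac1{2D}.
\]
The first inequality gives $\sum_c\|P\mathbf 1_{B_c}\|_{L^2}^2\le3/4$, so $\sum_c\|P^\perp\mathbf 1_{B_c}\|_{L^2}^2\ge1/4$. Let $g=\sum_c\sigma_c\mathbf 1_{B_c}$ with independent uniform signs $\sigma_c$. Since $T\mathbf 1_{B_c}=\rho(B_c)\mathbf 1_{B_c}$,
\[
\|K-K_\cP\|_\square\ge\E_\sigma\ip{\tfrac12P^\perp g,Tg}
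=\frac12\sum_c\rho(B_c)\|P^\perp\mathbf 1_{B_c}\|_{L^2}^2\ge\frac1{16D}.
\]
This proves (c). \qed

\section{Supplementary Results}

Hilbert spaces are separable. Determinants are Fredholm determinants.

\begin{appxlem}\label{lem:det}
(a) If $u_1,\dots,u_p$ are independent and $\E\|u_i\|^2<\infty$, then
\[
\E\det\Big(I+\sum_iu_i\otimes u_i\Big)\le\det\Big(I+\sum_i\E\,u_i\otimes u_i\Big).
\]
(b) If $A,B\succeq0$ are trace class, then $\det(I+A^{1/2}BA^{1/2})\le\det(I+A)\det(I+B)$.
\end{appxlem}

\begin{proof}
Both facts are standard. For (a), let $F-I\succeq0$ be trace class and let $M=\E\,u\otimes u$. Then
\[
\E\det(F+u\otimes u)=\det(F)\big(1+\tr(F^{-1/2}MF^{-1/2})\big)\le\det(F+M).
\]
Apply this to one summand at a time.

For (b), put $F=(I+A)^{1/2}$. Using $\det(I+UV)=\det(I+VU)$ and monotonicity,
\[
\det(I+B^{1/2}AB^{1/2})\le\det(I+B^{1/2}F^2B^{1/2})=\det(I+FBF)\le\det\big(F(I+B)F\big).
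\]
The two ends are the two sides of (b).
\end{proof}

\begin{appxlem}\label{lem:quant}
Let $z$ be a random element of a Hilbert space, and let $M=\E\,z\otimes z$. Suppose $\|z\|\le R$ and $\log\det(I+M)\le L$, where $R,L\ge1$. Then there is a finite set $\mathcal C$ with
\[
\E\dist(z,\mathcal C)^2\le15L,\qquad\log|\mathcal C|\le3L+\log(2+\log_2R).
\]
\end{appxlem}

\begin{proof}
Put $Q(v)=\ip{v,(I+M)^{-1}v}$ and $\mathcal E=\{v:Q(v)\le1\}$. Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $1$. Then $r=\dim V\le L/\log2$. Let $\mathcal C_0$ be a maximal $1$-separated subset of $\mathcal E\cap V$. This ellipsoid contains the unit ball of $V$, so comparing volumes gives $|\mathcal C_0|\le3^re^{L/2}\le e^{3L}$.

If $v\in\mathcal E$, its projection on $V$ lies in $\mathcal E\cap V$, and its projection on $V^\perp$ has squared norm at most $2$. So $\dist(v,\mathcal C_0)^2\le3$.

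Let $\mathcal C$ be the union of the sets $2^i\mathcal C_0$ for $0\le i\le\lceil\log_2R\rceil$. It has the stated size. Since $Q(z)\le R^2$, the least $i\ge0$ with $Q(z)\le4^i$ lies in this range. For that $i$,
\[
\dist(z,\mathcal C)^2\le3\cdot4^i\le3+12Q(z).
\]
Finally, $\E Q(z)=\tr\big(M(I+M)^{-1}\big)\le L$.
\end{proof}

\begin{appxlem}\label{lem:onesided}
For $\tau\ge1$, with probability at least $1-e^{-\tau}$ we have $\tr\big((\Sigma-3\Sigma_n)_+^4\big)\le C(\tau/n)^3$.
\end{appxlem}

\begin{proof}
We use the method of \citet{AW} with the function $\psi(t)=e^t-1-t\ge0$, as in \citet{HKZ}. Let $\xi_i=\Sigma/3-K_{X_i}\otimes K_{X_i}$ and $Y=\sum_i\xi_i=\frac n3(\Sigma-3\Sigma_n)$.

Suppose first that $\cH$ has finite dimension. We have $\xi_i\preceq I/3$, $\E\xi_i=-\frac23\Sigma$ and $\E\xi_i^2\preceq\Sigma$. Since $e^t\le1+t+\frac23t^2$ for $t\le1/3$, it follows that $\E e^{\xi_i}\preceq I$. Applying the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ to one summand at a time gives $\E\tr e^Y\le\tr I$. Therefore
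\[
\E\tr\psi(Y)\le-\E\tr Y\le n .
\]
In general, apply this to the projections of $K_x$ on increasing finite-dimensional subspaces with dense union. The compressions of $Y$ converge to $Y$ in trace norm, so Fatou's lemma gives the same bound.

By Markov's inequality, $\tr\psi(Y)\le ne^\tau$ with probability at least $1-e^{-\tau}$. Also $\tr Y_+\le n/3$, because $Y\preceq n\Sigma/3$. For $t>2\tau$ we have $t^4\le Ce^{t/2}\le Ce^{-\tau}e^t$ and $e^t\le2\psi(t)$. Hence
\[
t^4\le(2\tau)^3t+Ce^{-\tau}\psi(t)\qquad\text{for all }t\ge0 .
\]
Summing over the positive eigenvalues of $Y$ gives $\tr(Y_+^4)\le Cn\tau^3$. Multiplying by $(3/n)^4$ proves the lemma.
\end{proof}

\section{Known Technical Tools}

\begin{appxthm}[\citealp{KL}]\label{thm:KL}
Let $u_1,\dots,u_d$ be i.i.d.\ centered Gaussian elements of a separable Hilbert space, with covariance $A$ and $\|A\|_\op\le1$. If $\tau\ge1$ and $d\ge\tr A+\tau$, then with probability at least $1-e^{-\tau}$,
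\[
\Big\|\frac1d\sum_{i=1}^du_i\otimes u_i-A\Big\|_\op\le C\sqrt{\frac{\tr A+\tau}{d}} .
\]
\end{appxthm}

The last statement is the Rademacher bound for the class $\{|f|:\|f\|_\cH\le1\}$, whose members take values in $[0,1]$. Symmetrization and contraction bound the expected largest deviation by $2/\sqrt n$, and McDiarmid's inequality adds $\sqrt{\tau/(2n)}$.

\begin{appxthm}[see \citealp{BM}]\label{thm:rad}
Let $K(x,x)\le1$ and $\tau\ge1$. With probability at least $1-e^{-\tau}$, every $f\in\cH$ satisfies
\[
\|f\|_{L^1(\rho)}\le\frac1n\sum_{i=1}^n|f(X_i)|+3\sqrt{\frac\tau n}\,\|f\|_\cH
\le\|\Sigma_n^{1/2}f\|_\cH+3\sqrt{\frac\tau n}\,\|f\|_\cH .
\]
\end{appxthm}

\end{document}
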